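# Local and Global Modes of Discrete Graphical Models via a Single Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the local-global theorem of Chen, Liu, Metaxas and Zhao, which reduces optimality within a Hamming ball to optimality on a covering family of subgraphs. The existing argument decomposes an improving change into connected components, selects a component that still improves, and transfers the improvement to a subgraph. We give a complete proof without the decomposition and the selection. It exchanges labels once, on an arbitrary component, between the given labeling and the best labeling in its ball. One identity yields both directions of the theorem on any finite graph. The same identity gives the companion theorem on candidate sets, under a slightly weaker assumption.

## 1 Introduction

A discrete distribution in many variables is too large to inspect point by point, and its local maxima offer a compact summary. Throughout, $\rho$ is the Hamming distance, the *scale* $\delta$ is a nonnegative integer, and $\mathcal N_\delta(x)=\{y:\rho(x,y)\le\delta\}$.

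**Definition 1** (global modes)**.** *A point $x$ is a global mode if it is the most probable point of $\mathcal N_\delta(x)$.*

Chen *et al.* [3] compute the leading modes of a tree graphical model by assembling modes of small subgraphs. Their main theorem [3, Theorem 3.1] guarantees that this produces exactly the global modes.

In this paper, we give a simpler proof of that theorem. A labeling that is merely better than $x$ may differ from $x$ on both helpful and harmful components, so one must account for all of them to find a helpful one. The *best* labeling in $\mathcal N_\delta(x)$ has no harmful component, because undoing a component never leaves the ball. It is therefore enough to examine one component, and any one will do.

**Related work.** The $M$-modes problem was introduced in [2] and solved there for chains and junction chains. Search algorithms based on local modes followed in [4, 5]. The reduction to connected changes is also well known in local search. Andres *et al.* [1] use it in the Lazy Flipper. Chicano *et al.* [7, 8] derive it from the additivity of non-interacting changes, which is treated abstractly in [6]. Garvardt *et al.* [9] show that minimal improving changes are connected for Max $c$-Cut. Together with [3], these are the arguments closest to ours.

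Neither of our two ingredients is new. Exchanging two configurations on a cluster of disagreement appears in van den Berg's uniqueness condition for Gibbs measures [12], Houdayer's cluster move [10] and partition crossover [11]. Comparing an optimum with a modified copy of itself is the usual cut-and-paste argument, and [3, Sec. 3.1] already uses the best labeling in the ball to test for modes. Our contribution is to combine the two so that the theorem needs no separate reduction to connected changes.

## 2 Background

**Graphical models.** Let $G=(\mathcal V,\mathcal E)$ be a finite graph, not necessarily a tree, and let $\mathcal L$ be a finite label set. A *labeling* $x\in\mathcal L^{\mathcal V}$ has probability proportional to $\exp(-f(x))$, where the *potential* is

$$f(x)=\sum_{e\in\mathcal E}f_e(x) \tag{2.1}$$

and $f_e(x)$ depends only on the labels at the ends of $e$. As in [3], distinct labelings are assumed to have distinct potentials. Thus $x$ is a global mode exactly when it minimizes $f$ over $\mathcal N_\delta(x)$.

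**Subgraphs.** We identify a vertex set $B$ with the subgraph it induces. The restriction $x_B$ is a *partial labeling*. Its potential is $f_B(x_B)=\sum_{e\subseteq B}f_e(x)$, which we also write as $f_B(x)$.

We fix a family $\mathcal B$ of subgraphs. Each $B\in\mathcal B$ is partitioned into an *interior* $\mathrm{int}(B)$ and a *boundary* $\partial B$, and every path from the interior to $\mathcal V\setminus B$ meets the boundary. In particular, **every edge that meets $\mathrm{int}(B)$ lies in $B$**.

## 3 Method

Sec. 3.1 and Sec. 3.2 contain the whole proof of the main theorem. Sec. 3.3 applies the same exchange to candidate sets, and Sec. 3.4 compares the proof with earlier ones.

### 3.1 Exchanging labels

**Lemma 1** (exchange)**.** *Let $C\subseteq\mathrm{int}(B)$, and let the labelings $x$ and $y$ agree at all neighbors of $C$ outside $C$. Exchange their labels on $C$, turning $x$ into $x'$ and $y$ into $y'$. Then*

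$$f_B(x')-f_B(x)=f(y)-f(y'). \tag{3.1}$$

*Proof.* An edge that misses $C$ contributes zero to both sides. An edge $e$ that meets $C$ lies in $B$, and at both of its ends $x'$ agrees with $y$ and $y'$ agrees with $x$. So it contributes $f_e(y)-f_e(x)$ to both sides. $\square$

### 3.2 Local and global modes

**Definition 2** (local modes [3])**.** *Say that $y_B$ improves $x_B$ if (C1) $f_B(y_B)<f_B(x_B)$, (C2) $\rho(y_B,x_B)\le\delta$, and (C3) $y_{\partial B}=x_{\partial B}$. A local mode is a partial labeling that nothing improves.*

**Theorem 3.1** (local-global [3])**.** *Assume that each connected set of at most $\delta$ vertices lies in the interior of a member of $\mathcal B$. Then $x$ is a global mode if and only if $x_B$ is a local mode for all $B\in\mathcal B$.*

*Proof.* Suppose $x$ is not a global mode, so the minimizer $y$ of $f$ over $\mathcal N_\delta(x)$ differs from $x$. Let $C$ be any connected component of $\{i:x_i\ne y_i\}$. Then $x$ and $y$ agree at the outside neighbors of $C$. Also $|C|\le\delta$, so $C\subseteq\mathrm{int}(B)$ for some $B\in\mathcal B$. Exchange on $C$. Since $y'$ is closer to $x$ than $y$ is, it is another point of $\mathcal N_\delta(x)$, and the right side of (3.1) is negative. Hence $f_B(x')<f_B(x)$. As $x'$ differs from $x$ only on $C$, $x'_B$ improves $x_B$.

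Conversely, suppose $y_B$ improves $x_B$. Extend it by the labels of $x$ to a labeling $y\in\mathcal N_\delta(x)$, and exchange on $C=\mathrm{int}(B)$, outside which $x$ and $y$ agree. Then $x'=y$ and $y'=x$, so (3.1) reads

$$f_B(y)-f_B(x)=f(y)-f(x). \tag{3.2}$$

The left side is negative, so $x$ is not a global mode. $\square$

**Scope of the statement.** The hypothesis in [3] refers to connected subgraphs "of size $\delta$", and the proof there applies it to all sizes up to $\delta$. If $G$ is connected and $\delta\le|\mathcal V|$, the two readings are equivalent, since a smaller connected set can be grown to size $\delta$ one neighbor at a time. Otherwise the exact-size hypothesis can hold vacuously, and "at most" is needed.

The proof also covers unary and higher-order terms. Let $e$ range over the variable sets of the terms, and call two vertices neighbors when they share a term. Ties can be allowed as well, if a global mode means a labeling with nothing strictly better in its ball. In that case, take $y$ to be a minimizer closest to $x$, so that $y'$ is not a minimizer.

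**Geodesic balls in a tree.** The family used in [3] consists of all balls of radius $\lfloor\delta/2\rfloor+1$ in a tree. Their interiors are the concentric balls of radius $\lfloor\delta/2\rfloor$. To check the hypothesis, take a subtree with at most $\delta$ vertices and a longest path in it, with $\ell\le\delta-1$ edges. Let $m$ be a middle vertex of this path. Any path in the subtree that ends at $m$ can be continued along one of the two halves, so its length is at most $\ell-\lfloor\ell/2\rfloor\le\lfloor\delta/2\rfloor$. The subtree therefore lies in the interior of the ball centered at $m$.

### 3.3 Candidates for local modes

Fix $B$ and a set of *centers* $K\subseteq\mathrm{int}(B)$. For each labeling of $\partial B\cup K$, choose an extension to $B$ that minimizes $f_B$. These extensions form the *candidate set* $\mathcal C_B$.

**Theorem 3.2.** *Under Assumption 1 below, $\mathcal C_B$ contains every local mode of $B$.*

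**Assumption 1** (small components)**.** *Every connected component of $\mathrm{int}(B)\setminus K$ has at most $\delta$ vertices.*

Theorem 3.2 of [3] is the case of a geodesic ball with one center and components of fewer than $\delta$ vertices. The use of further centers is suggested there as well.

*Proof of Theorem 3.2.* Let $x_B\notin\mathcal C_B$, and let $y_B$ be the candidate that agrees with it on $\partial B\cup K$. Extend both by the same labels outside $B$. Let $C$ be any component of $\{i:x_i\ne y_i\}$. It is a connected subset of $\mathrm{int}(B)\setminus K$, so $|C|\le\delta$. Exchange on $C$. By the choice of $y_B$, we have $f_B(y)\le f_B(y')$.

Identity (3.2) holds for any two labelings that agree outside $\mathrm{int}(B)$, so $f(y)\le f(y')$. The inequality is strict because $y\ne y'$. By (3.1), $x'_B$ improves $x_B$, so $x_B$ is not a local mode. $\square$

### 3.4 Comparison with earlier proofs

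The earlier argument starts from an arbitrary $y\in\mathcal N_\delta(x)$ with $f(y)<f(x)$. Let $C_1,\dots,C_k$ be the components on which $x$ and $y$ differ, and let $x^{(t)}$ be $x$ with the labels of $y$ on $C_t$. Written in full, the argument has three steps.

1. *Decomposition.* Prove that $f(y)-f(x)=\sum_{t=1}^k\big(f(x^{(t)})-f(x)\big)$.
2. *Selection.* Deduce that $f(x^{(t)})<f(x)$ for some $t$.
3. *Localization.* Prove (3.2), and use it to pass between $f$ and $f_B$.

The proof printed in [3] asserts the outcome of the first two steps and uses the third tacitly. The first two are proved for binary labels in [8, Propositions 1 and 2], and [6, Theorem 1] obtains the decomposition by induction. One can instead show that a minimal improving change is connected, as in [9]. That is again a separate reduction, and localization must still follow it.

Our proof has no reduction stage. Lemma 1 takes one inspection of the edges that meet $C$, which is what localization alone takes. Its sign then comes from the minimizer that already appears in the definition of a mode. There is no sum over components, no induction, and no need to find a good component or to show that a change is connected.

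The underlying fact about edge potentials is the same in all these proofs. With $f$ in place of $f_B$, identity (3.1) is the exchange identity behind [10, 11, 12], and it is a rearrangement of additivity for two changes [6, Proposition 1]. The saving comes from putting $f_B$ on one side and applying the identity to the minimizer. Since the theorem was already elementary, this saving is modest in length.

## 4 Conclusion

This paper proves the local-global theorem for modes, on arbitrary finite graphs, from one exchange of labels. The simplification has two parts: (1) starting from the best labeling in the ball removes the decomposition into components and the selection among them; (2) one identity between local and global potentials gives necessity, sufficiency and the candidate-set theorem.
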